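# The Missing-Class Threshold for Constant-Round Federated Learning of Linear Softmax Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type federated methods aim to fit a linear head on $M$ frozen features in a few rounds without sending Hessians. This paper determines the label-skewed partitions for which that is possible. We consider $N$ samples from a well-specified softmax model with bounded features and head norm up to order $\log N$. The clients' class shares are fixed, and messages have $M\,\mathrm{polylog}\,N$ bits. If some client misses at most one class, a constant number of rounds attains excess risk $N^{-1/2+\varepsilon}$. If every client misses at least two classes, every protocol that outputs a linear head needs $\Omega(\log N/\log\log N)$ rounds, in the worst case, to attain any polynomial rate. The lower bound allows arbitrary messages and covers three clients with one class each, where every decision boundary is visible to two clients. If there are two pairs of classes such that no client holds a class from both, polynomially many rounds are necessary.

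## 1 Introduction

Fine-tuning a linear head on a frozen backbone is a common task in federated learning. Its main difficulty is label skew: clients hold different classes, and their local objectives differ accordingly.

The FedNewton paper (Anonymous, n.d.) combines the global gradient with local Hessians, so that messages have size $O(M)$ rather than $O(M^2)$. It reports good accuracy after one or two rounds, and its Algorithm 2 applies the method to cross-entropy heads under label skew. Its theory concerns the squared loss. The contraction factor there contains the ratio of the data heterogeneity to the regularization parameter, so it gives no guarantee for a fixed skew as the sample grows. This raises the question: *for which label partitions can any protocol learn the head in a constant number of rounds with messages of this size?*

The answer comes from the form of the cross-entropy curvature, which is a sum over pairs of classes. In a well-specified model, a client holding either class of a pair can estimate that pair's term. A client missing at most one class can therefore estimate every term. The same fact makes lower bounds difficult, because the relevant information is shared between clients even when their samples are disjoint.

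For well-specified softmax models with bounded features and fixed class shares, the contributions are as follows.

**1) An upper bound.** If some client misses at most one class, a method with FedNewton's message pattern attains excess risk $O(B^2e^{6B/\sqrt\tau}\sqrt{\tau/N})$ in $\tau$ iterations. Here $B\ge1$ bounds the distance from the initial head to the true one.

**2) Lower bounds for all remaining partitions.** Otherwise, any $T$-round protocol that outputs a linear head with excess risk below a constant times $1/(T^3M)$ must send $M^{1+\Omega(1/T)}/T$ bits, up to a constant. This holds for $T$ up to a small multiple of $\log M$ and for every $N$, on instances with logits of order $\log N$. For partitions that separate two pairs of classes, the bound is $\Omega(M^2/T^3)$.

## 2 Problem Setup

There are $K$ classes, $m$ clients and a server without data. Features satisfy $x\in\mathbb R^M$ and $\|x\|\le1$. A head $W\in\mathbb R^{K\times M}$ predicts $p_W(x)=\mathrm{softmax}(Wx)$. Heads are measured in the Frobenius norm.

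We draw $N$ independent samples $(x_i,y_i)$ from a distribution $\rho$. A sample of class $c$ goes to the dataset $\mathcal D_j$ of client $j$ with probability $q_{jc}$, where $\sum_jq_{jc}=1$. The known matrix $(q_{jc})$ is the *pattern*. Client $j$ *misses* class $c$ if $q_{jc}=0$.

In each round, the server sends arbitrary messages and all clients reply simultaneously. Replies have prescribed lengths, totalling $L$ bits over all clients and rounds. Computation and shared randomness are unlimited. After $T$ rounds the server outputs a head $\widehat W$.

Writing $p^*(x)$ for the conditional law of the label, the excess cross-entropy risk is
$$
\mathcal E(W)=\mathbb E\,\mathrm{KL}\big(p^*(x)\,\|\,p_W(x)\big).
$$
A protocol *attains* $\epsilon$ on a family of distributions if $\mathcal E(\widehat W)\le\epsilon$ with probability at least $3/4$ under each member.

## 3 Federated Learning with a Tilted Newton Step

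Suppose that client 1 has $q_{1c}\ge q>0$ for every $c<K$. Let $\chi(s)=e^s-1-s$, and let
$$
\widehat g(V)=\frac1N\sum_i\big(p_V(x_i)-e_{y_i}\big)x_i^\top
$$
be the global gradient at a head $V$. Given this gradient, client 1 can evaluate the convex function
$$
\widehat S_V(Z)=\langle\widehat g(V),Z\rangle+\frac1N\sum_{\substack{i\in\mathcal D_1\\y_i<K}}\frac1{q_{1y_i}}\sum_{b>y_i}p_{V,b}(x_i)\,\chi\big((Zx_i)_b-(Zx_i)_{y_i}\big).
$$

---

**Algorithm 1** Tilted Newton steps

**Input:** initial head $V=W_0$, radius $R$, threshold $\theta_0$, iteration limit $\tau$.

Repeat at most $\tau$ times:

1. **All clients** upload their parts of $\widehat g(V)$. The server sends the sum to client 1.
2. **Client 1** minimizes $\widehat S_V$ over $\|Z\|\le R$. The minimizer satisfies $\nabla\widehat S_V(Z)=-\theta Z$ with $\theta\ge0$, and $\|Z\|=R$ if $\theta>0$. The client uploads $Z$ and whether $\theta\le\theta_0$.
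3. **The server** sets $V\leftarrow V+Z$ and broadcasts the step. It stops if $\theta\le\theta_0$.

**Output:** $V$.

---

**Remark 1** (Relation to FedNewton). An iteration uses two uploads of $KM$ numbers, as in FedNewton. Replacing $\chi(s)$ by $s^2/2$ gives a damped Newton step with a reweighted local Hessian. Keeping the exponential makes the true head a minimizer of the expected surrogate from every starting point, which permits long steps.

## 4 Main Results

### 4.1 Notations and Assumptions

**Assumption 1** (Well-specified head). We have $p^*=p_{W^*}$ with $\|W^*-W_0\|\le B$, where $W_0$ and $B\ge1$ are known.

Let $\mathcal P(W_0,B)$ be the family of such distributions. No capacity condition is imposed. The benchmark is therefore the dimension-free excess risk $N^{-1/2}$, which corresponds to the case $r=1/2$, $\gamma=1$ of the FedNewton paper.

The letters $c,C$ denote positive absolute constants, and $c_K>0$ depends only on $K$. The lower bounds use the reference head
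$$
W_\circ=[\,2\beta I_K,\ 0\,],\qquad \beta=2+\log(2KN).
$$

### 4.2 At Most One Missing Class

**Theorem 1.** *Suppose that some client has a share of at least $q$ of every class except possibly one. Let $\tau\ge1$ be an integer and $\delta\in(0,1)$. Under Assumption 1, Algorithm 1 with $R=2B/\sqrt\tau$ and a suitable $\theta_0$ satisfies, with probability at least $1-\delta$,*
$$
\mathcal E(\widehat W)\le\frac{CB^2}{q}\,e^{6B/\sqrt\tau}\sqrt{\frac{K\tau\log(2/\delta)}N}.
$$
*It uses at most $2\tau$ rounds, with $O(KM\log(mKMNB\tau))$ bits per message.*

For bounded $B$, one iteration gives the rate $N^{-1/2}$, however large $W_0$ is. For general $B$, taking $\tau=\lceil B^2\rceil$ removes the exponential factor. No similarity between the clients' feature distributions is assumed.

### 4.3 At Least Two Missing Classes

**Theorem 2.** *Suppose that every client misses at least two classes, and put $g=\min\{m,\binom K2\}$. Let $1\le T\le c_K\log M$. For every $N$, a $T$-round protocol that attains $c_K/(T^3M)$ on $\mathcal P(W_\circ,1)$ has*
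$$
L\ge \frac{c_K}{T}\,M^{1+1/(gT)}.
$$

Call a pattern *separated* if there are two pairs of classes such that no client holds a class from both. One class per client with $K\ge4$ is an example. For two clients, every pattern covered by Theorem 2 is separated.

**Theorem 3.** *Suppose that the pattern is separated, and let $1\le T\le c_K\sqrt M$. For every $N$, a $T$-round protocol that attains $c_K/(T^3M)$ on $\mathcal P(W_\circ,1)$ has*
$$
L\ge c_KM^2/T^3.
$$

With polylogarithmically many rounds, the traffic in Theorem 3 is within polylogarithmic factors of the size of a Hessian.

### 4.4 The Threshold

Fix $A\ge2$. Call a protocol *light* if each reply has at most $M\log^AN$ bits.

**Corollary 1.** *Fix a pattern and $\varepsilon\in(0,1/2)$. The following statements hold on $\mathcal P(0,3\sqrt K\log N)$ for all sufficiently large $N$.*

1. *If some client misses at most one class, then for every $M\le N$ a light protocol attains $N^{-1/2+\varepsilon}$ in $O(K/\varepsilon^2)$ rounds.*
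2. *Otherwise, for $M=\lceil N^{\varepsilon/2}\rceil$, every light protocol attaining $N^{-\varepsilon}$ needs $\Omega(\log N/\log\log N)$ rounds. If the pattern is separated, it needs more than $N^{\varepsilon/10}$ rounds.*

Thus, uniformly over $M\le N$, a constant number of rounds either approaches the exponent $1/2$ or gives no positive exponent.

The requirement that the output be a linear head, as it is in FedNewton, cannot be dropped.

**Proposition 1** (Pairwise heads). *For every pattern, under Assumption 1, one can combine $\binom K2$ parallel binary runs of Algorithm 1 into a predictor $\widehat p$ that satisfies, with probability at least $1-\delta$,*
$$
\mathbb E\,\mathrm{KL}(p^*\|\widehat p)\le CmK^2B^2e^{6B/\sqrt\tau}\sqrt{\tau\log(K/\delta)/N}.
$$

The expensive task is therefore to merge the pairwise boundaries into one matrix.

## 5 Compared with Related Work

Table 1: Communication lower bounds closest to ours.

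| Work | Problem | Protocols | Bound |
|---|---|---|---|
| Arjevani & Shamir (2015) | Quadratics | Span condition | Polynomially many rounds |
| Arjevani & Shamir (2015) | Quadratics | Arbitrary, one round | $\Omega(M^2)$ bits |
| Viola & Wigderson (2009) | Pointer tree of size $n$, shared inputs | One-way, fixed number $k$ of parties | $\Omega(n^{1/(k-1)})$ bits |
| Theorem 2 | Softmax head, two missing classes | Arbitrary, $T$ rounds | $\Omega(M^{1+1/(gT)}/T)$ bits |
| Theorem 3 | Softmax head, separated pattern | Arbitrary, $T$ rounds | $\Omega(M^2/T^3)$ bits |

**Compared with Newton-type methods.** The fast guarantees for DANE (Shamir et al., 2014), GIANT (Wang et al., 2018) and FedNewton require similar local Hessians. Algorithm 1 keeps DANE's form of a global gradient plus a local convex term, but needs no such similarity. Its exponential term comes from density-ratio models and estimators (Qin, 1998; Nguyen et al., 2010). Duan et al. (2022) use density-ratio tilting for distributed parametric inference. Repeated minimization over balls is studied by Carmon et al. (2020).

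**Compared with label-skew methods.** Li & Zhan (2021) and Breitholtz et al. (2025) design training procedures for clients with missing classes. Theorems 2 and 3 limit all procedures that return a linear head on fixed features.

**Compared with communication lower bounds.** Arjevani & Shamir (2015) ask for multi-round bounds without structural assumptions, and our instances are matrix versions of their chain. Vempala et al. (2020) and Ghadiri et al. (2024) study bit complexity when machines hold private rows. In Theorem 2, a piece of the instance may be visible to all clients but one, as in the number-on-forehead model.

The idea of copying inputs while guessing a message, used in Lemma 3, is due to Viola & Wigderson (2009). We add a determinant potential that carries their argument from trees to orthogonal matrices, giving a bound larger than the dimension. Lemma 5 follows the round-by-round conditioning of Nisan & Wigderson (1993), with a spectral measure of progress.

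## 6 Conclusion and Future Work

For well-specified linear softmax heads of logarithmic norm, light constant-round protocols attain polynomial rates exactly when some client misses at most one class.

Theorem 2 is not known to be tight. In particular, we do not know whether three clients with one class each need polynomially many rounds. Faster rates under a capacity condition also remain open, as do small positive shares such as those produced by Dirichlet partitions.

## A Proofs

### A.1 Excess Risk of Algorithm 1

Relabel clients and classes as in Section 3, and let $S_V=\mathbb E\widehat S_V$.

**Lemma 1.** *If $\|Z\|\le R$ and $W=V+Z$, then*
$$
\langle\nabla S_V(Z),W-W^*\rangle\ge e^{-\sqrt2R}\,\mathcal E(W).
$$

*Proof.* Fix $x$, and write $\pi=p_V(x)$, $p=p_W(x)$, $z=Zx$ and $u=(W-W^*)x$. The linear term of $S_V$ contributes
$$
\langle\pi-p^*,u\rangle=\sum_{a<b}(p_a^*\pi_b-p_b^*\pi_a)(u_b-u_a).\tag{1}
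$$
The local term contributes $\sum_{a<b}p_a^*\pi_b(e^{z_b-z_a}-1)(u_b-u_a)$. Every pair appears, because $a<b$ implies $a<K$. Since $\pi_be^{z_b-z_a}=\pi_ap_b/p_a$, the two contributions sum to
$$
\sum_{a<b}\frac{\pi_a}{p_a}(p_a^*p_b-p_b^*p_a)(u_b-u_a).
$$
Each summand is nonnegative, because $u_b-u_a=\log\frac{p_a^*p_b}{p_b^*p_a}$. Also $\pi_a/p_a=\sum_b\pi_be^{z_b-z_a}\ge e^{-\sqrt2R}$.

Without the factors $\pi_a/p_a$, identity (1) shows that the sum is $\langle p-p^*,u\rangle=\mathrm{KL}(p^*\|p)+\mathrm{KL}(p\|p^*)$. Averaging over $x$ proves the claim. ∎

**Lemma 2.** *With probability at least $1-\delta$, for all $\|V-W_0\|\le2B$ and $\|Z\|\le R\le2B$,*
$$
\|\nabla\widehat S_V(Z)-\nabla S_V(Z)\|\le\frac\xi2,\qquad \xi:=\frac{CBe^{\sqrt2R}}q\sqrt{\frac{K\log(2/\delta)}N}.
$$

*Proof.* Test the gradient against $U$ with $\|U\|\le1$. Put $(v,z,u)=((V-W_0)x_i,Zx_i,Ux_i)$. Sample $i$ contributes $f_i=\sum_b\pi_bh_b$, where $\pi=\mathrm{softmax}(W_0x_i+v)$ and
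$$
h_b=(u_b-u_{y_i})\big[1+\kappa_{ib}(e^{z_b-z_{y_i}}-1)\big].
$$
Here $\kappa_{ib}=1/q_{1y_i}$ if $i\in\mathcal D_1$ and $b>y_i$, and $\kappa_{ib}=0$ otherwise.

On $\{\|z\|\le R,\|u\|\le1\}$, both $h_b$ and its gradient are bounded by $Ce^{\sqrt2R}/q$. Moreover, $\partial f_i/\partial v_b=\pi_b(h_b-f_i)$. Hence $f_i$ is bounded by, and Lipschitz in $(v,z,u)$ with constant, $\Lambda=Ce^{\sqrt2R}/q$.

Maurer (2016) shows that, for $\Lambda$-Lipschitz $f_i$, vector-valued maps $\varphi_i$ and independent random signs,
$$
\mathbb E\sup_s\sum_i\sigma_if_i(\varphi_i(s))\le\sqrt2\Lambda\,\mathbb E\sup_s\sum_{i,k}\sigma_{ik}\varphi_i(s)_k.
$$
The parameter $s=(V-W_0,Z,U)$ has norm at most $3B$, so the right side is at most $3\sqrt2\Lambda B\sqrt{3KN}$. Symmetrization and the bounded-differences inequality finish the proof. ∎

*Proof of Theorem 1.* Take $\theta_0=12B\xi/R^2$. Round the uploaded gradients to total error at most $\xi/2$. Round each uploaded step to error at most $\zeta=\min\{N^{-1/2},R^2/(18B)\}$. The stated number of bits suffices for both.

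Work on the event of Lemma 2. Suppose an iteration starts with $\|V-W^*\|\le B$, and let $W=V+Z$ before the step is rounded. Then $\|W-W^*\|\le3B$, and Lemma 1 gives
$$
0\le e^{-\sqrt2R}\mathcal E(W)\le-\theta\langle Z,W-W^*\rangle+3B\xi.\tag{2}
$$

If $\theta>\theta_0$, then $\|Z\|=R$, and (2) gives $\langle Z,W-W^*\rangle\le R^2/4$. Therefore
$$
\|W-W^*\|^2=\|V-W^*\|^2+2\langle Z,W-W^*\rangle-R^2\le\|V-W^*\|^2-R^2/2.
$$
Rounding increases the squared distance by at most $3B\zeta\le R^2/6$. So each iteration that does not stop reduces it by at least $R^2/3$. There are at most $3B^2/R^2<\tau$ such iterations.

At the stopping iteration, (2) gives
$$
\mathcal E(W)\le3Be^{\sqrt2R}(\theta_0R+\xi)=3Be^{\sqrt2R}(6\sqrt\tau+1)\xi.
$$
The risk is $\sqrt2$-Lipschitz, so the last rounding adds at most $\sqrt{2/N}$. Finally, $2\sqrt2R\le6B/\sqrt\tau$. ∎

### A.2 Pointer Chasing with Shared Matrices

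Let $O_1,O_2,\dots$ be independent Haar orthogonal $D\times D$ matrices. Fix a unit vector $v_0$, and put $v_t=O_tv_{t-1}$.

**Lemma 3.** *For $t\le k$, let $\Pi_t\in\{0,1\}^{L_t}$ be a function of the earlier messages and of all of $O_1,\dots,O_{k+1}$ except $O_t$. Suppose that a function $\widehat v$ of the messages satisfies $\Pr(\|\widehat v-v_{k+1}\|\le1/4)\ge1/2$. Then, for every integer $n\ge2$ with $n^k\le D/100$,*
$$
\sum_tL_t\ge nD/12.
$$

*Proof.* Add an empty message $\Pi_{k+1}$. A *history* of depth $t$ is any tuple $\omega=(o_1,\dots,o_t,\pi_1,\dots,\pi_t)$ of orthogonal matrices and message values. The messages need not be consistent with the matrices. The pointer of the history is $v_\omega=o_t\cdots o_1v_0$.

Resume the protocol from $\omega$ at message $t+1$, with random $O_{>t}$. Say that $\omega$ *succeeds* if the output is within $1/4$ of $O_{k+1}\cdots O_{t+1}v_\omega$.

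For a list $\mathcal H$ of $h$ histories of the same depth, let $P$ be the probability that all succeed with a common draw of the remaining matrices. Let $X\in\mathbb R^{D\times h}$ have their pointers as columns. With $a=\lfloor D/8\rfloor$, define
$$
\Phi(\mathcal H)=P\cdot\det(X^\top X)^a.
$$
We claim that if $\mathcal H$ has depth $t-1$ and $nh\le D/2$, then some list $\mathcal H'$ of depth $t$, containing $n$ extensions of each history, satisfies
$$
\Phi(\mathcal H')\ge2^{-hL_t}e^{-(nh)^2/2}\,\Phi(\mathcal H)^n.\tag{3}
$$

*Step 1: success probability.* Draw $n$ independent copies $O_t^1,\dots,O_t^n$. Conditioning on $O_{>t}$ and applying Jensen's inequality, all histories succeed with all copies with probability at least $P^n$.

The next message of a history does not depend on the copy. These $h$ messages jointly take at most $2^{hL_t}$ values. Hence, for some fixed values $(\pi_\omega)$, the list of extensions $(\omega,O_t^j,\pi_\omega)$ has success probability $P'$ with
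$$
\mathbb EP'\ge2^{-hL_t}P^n,\tag{4}
$$
where the expectation is over the copies.

*Step 2: volume.* Write $X=X_0Y$, where $X_0$ has $h$ orthonormal columns. Put $Q=[O_t^1X_0,\dots,O_t^nX_0]$. The new pointer matrix is $X'=Q(I_n\otimes Y)$, so
$$
\det(X'^\top X')=\det(X^\top X)^n\det(Q^\top Q).
$$
The last determinant is the product of the squared distances of the columns of $Q$ from the spans of their predecessors.

Condition on the first $j-1$ columns, of which $i$ belong to the same copy as column $j$. Column $j$ is uniform on the unit sphere orthogonal to those $i$ columns. Its squared distance is therefore $\mathrm{Beta}(x,y)$ with
$$
x=\frac{D-j+1}2\ge2a,\qquad y=\frac{j-1-i}2\le\frac{nh}2,
$$
and it equals 1 if $y=0$. Its moment of order $-a$ is $\prod_{r=1}^a\big(1+\frac y{x-r}\big)\le e^y$. Thus
$$
\mathbb E\det(Q^\top Q)^{-a}\le e^{(nh)^2/2}.\tag{5}
$$
By (4) and (5), some realization of the copies satisfies
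$$
P'\ge2^{-hL_t}P^ne^{-(nh)^2/2}\det(Q^\top Q)^{-a}.
$$
This proves (3).

*Step 3: iteration.* Start with the empty history, for which $\Phi\ge1/2$. Apply (3) with $n$ copies at depths $1,\dots,k$ and with two copies at depth $k+1$. Let $h_t$ be the list sizes, and put $\phi_t=-h_t^{-1}\log\Phi(\mathcal H_t)$. Then
$$
\phi_{k+1}\le\log2+\frac{\log2}n\sum_tL_t+\frac12\sum_{t=1}^{k+1}h_t,\qquad \frac12\sum_{t=1}^{k+1}h_t\le2n^k\le\frac D{50}.
$$

At depth $k+1$ no randomness remains, so every history in the final list succeeds. The two extensions of a depth-$k$ history have the same output. Their unit pointers are therefore within $1/2$ of each other and have Gram determinant at most $1/4$.

Fischer's inequality gives $\det(X^\top X)\le2^{-h_{k+1}}$, so $\phi_{k+1}\ge a\log2$. Since $D\ge200$,
$$
\frac1n\sum_tL_t\ge\frac D8-2-\frac D{50\log2}\ge\frac D{12}.\qquad∎
$$

### A.3 Pointer Chasing between Two Parties

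Fix an integer $1\le s\le D/2$. For a law $\nu$ on the unit sphere, define
$$
\Psi(\nu)=\max_{\dim E=s}\mathbb E_{v\sim\nu}\|P_Ev\|^2,
$$
where $P_E$ is the orthogonal projection onto $E$.

**Lemma 4.** *Let $\mu$ be a law on orthogonal matrices with relative entropy $J$ from Haar measure. Let $\mu v$ denote the law of $Ov$ for $O\sim\mu$. Then*
$$
\mathbb E_{v\sim\nu}\Psi(\mu v)\le\Psi(\nu)+\frac{12s}D+\frac{24J}{sD}.
$$

*Proof.* Let $H$ be a top $s$-dimensional eigenspace of $\mathbb E_\nu vv^\top$, and put $w=P_{H^\perp}v$. Then $\mathbb Eww^\top\preceq I/s$.

Choose a measurable maximizer $E(v)$ for $\Psi(\mu v)$, and put $E'=(E(v)+OH)\cap(OH)^\perp$. This subspace has dimension at most $s$, and $E(v)\subseteq OH\oplus E'$. Hence
$$
\|P_{E(v)}Ov\|^2\le\|P_Hv\|^2+\|P_{E'}Ow\|^2.
$$
It remains to bound $\mathbb E_\mu f$, where $f(O)=\mathbb E_v\|P_{E'}Ow\|^2$.

Under Haar measure, condition on $O|_H$. The remaining part of $O$ is Haar in dimension $d=D-s$. In that part, $f$ is a positive semidefinite quadratic form with trace at most $s$ and norm at most $1/s$. For a standard Gaussian $d\times d$ matrix $G$, it follows that
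$$
\log\mathbb Ee^{sf(G)/4}\le s^2/2.
$$

We transfer this bound by polar decomposition, as in Tropp (2012). The orthogonal factor $\widetilde O$ of $G$ is Haar, and $\mathbb E[G\mid\widetilde O]=(\mathbb E\varsigma)\widetilde O$, where $\varsigma$ is a uniformly chosen singular value of $G$. Since $\mathbb E\varsigma^2=d$ and $\mathbb E\varsigma^4=d(2d+1)$, Hölder's inequality gives $(\mathbb E\varsigma)^2\ge d/3$.

Jensen's inequality now gives $\log\mathbb E_{\rm Haar}e^{sdf/12}\le s^2/2$. The variational formula for relative entropy yields $\mathbb E_\mu f\le12(J+s^2/2)/(sd)$. Finally, $d\ge D/2$. ∎

**Lemma 5.** *Let $D\ge48(T+1)$. Alice holds the odd-indexed matrices among $O_1,\dots,O_{T+1}$, and Bob holds the even-indexed ones. They exchange $L$ bits in $T$ simultaneous rounds. If a function of the transcript $\Pi$ is within $1/4$ of $v_{T+1}$ with probability at least $1/2$, then $L\ge cD^2/T$.*

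*Proof.* Let $\mathcal F_t$ consist of the first $t$ rounds and $v_1,\dots,v_t$. Each revealed item is a function of one party's input and the earlier items. The two inputs are therefore independent given $\mathcal F_t$. Let $\nu_t$ be the law of $v_{t+1}$ given $\mathcal F_t$, so that $\Psi(\nu_0)=s/D$.

Suppose Alice holds $O_{t+1}$; the other case is symmetric. The law $\mu$ of $O_{t+2}$ given $\mathcal F_{t+1}$ depends only on $\mathcal F_t$ and Bob's next message. Given these, $v_{t+1}$ still has law $\nu_t$. Thus Lemma 4 applies to $\nu_{t+1}=\mu v_{t+1}$, and
$$
\mathbb EJ=I(O_{t+2};\mathcal F_{t+1})\le I(O_{t+2};\Pi\mid O_1,\dots,O_{t+1}).
$$
By the chain rule, these mutual informations sum to at most $L$. Hence
$$
\mathbb E\Psi(\nu_T)\le\frac{12(T+1)s}D+\frac{24L}{sD}.
$$

On success, the projection of $v_{T+1}$ onto the line through the output has squared norm at least $15/16$. So $\mathbb E\Psi(\nu_T)\ge15/32$. Taking $s=\lfloor D/(48(T+1))\rfloor$ gives $L\ge sD/110$. ∎

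### A.4 Lower Bounds for Federated Protocols

**Lemma 6.** *Let $\Gamma_1,\dots,\Gamma_\ell$ be pairs of classes, and let $M\ge K+(\ell+1)D$. There are distributions $\rho_O\in\mathcal P(W_\circ,1)$, indexed by $O=(O_1,\dots,O_\ell)$, with the following properties.*

*(a) For a fixed map $\widehat v$, the bound $\mathcal E(W)\le c/(K^3\ell^3M)$ implies $\|\widehat v(W)-v_\ell\|\le1/4$.*

*(b) Up to total variation $1/4$, the datasets can be generated from $O$ and an independent random seed, in such a way that the data of a client missing both classes of $\Gamma_t$ do not depend on $O_t$.*

*Proof.* Any two edges form a bipartite graph. So for each $0\le t\le\ell$ we can choose $s_t:[K]\to\{0,1\}$ taking different values on the two classes of $\Gamma_t$, and also on those of $\Gamma_{t+1}$, whenever these pairs exist.

Write vectors in $\mathbb R^{(\ell+1)D}$ in blocks $u^{(0)},\dots,u^{(\ell)}$. Unused feature coordinates are zero. Put $\alpha=(K(\ell+1))^{-1/2}$ and define
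$$
W^*=[\,2\beta I_K,\ U^*\,],\qquad (U_c^*)^{(t)}=\alpha s_t(c)v_t,
$$
where $U_c^*$ is row $c$. Then $\|W^*-W_\circ\|\le1$.

A *constraint* consists of a pair $\{a,b\}$ with $a<b$ and a linear map $F$ into $\mathbb R^D$. We use three kinds.

- **Source.** The pair is $\Gamma_1$, and $Fu=u^{(0)}$.
- **Link $t$.** The pair is $\Gamma_t=\{a,b\}$, and $Fu=\eta_tu^{(t)}-\eta_t'O_tu^{(t-1)}$. The signs are $\eta_t=s_t(a)-s_t(b)$ and $\eta_t'=s_{t-1}(a)-s_{t-1}(b)$.
- **Ties.** For each $t$ and each pair with $s_t(a)=s_t(b)$, take $Fu=u^{(t)}$.

There are at most $K^2(\ell+1)$ constraints. The vector $F(U_a^*-U_b^*)$ equals $\pm\alpha v_0$ for the source and zero for all other constraints. In particular, it does not depend on $O$.

To sample from $\rho_O$, choose a constraint, an index $i\in[D]$ and a sign $\sigma$, uniformly and independently. Set
$$
x=\tfrac12\big(e_a+e_b,\ \sigma F^\top e_i\big),\qquad y\sim p_{W^*}(x).
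$$
Rows of $F$ have norm at most $\sqrt2$, so $\|x\|\le1$.

*(b)* The logits of $a$ and $b$ are at least $\beta-1$, and all other logits are at most 1. Hence
$$
\Pr(y\notin\{a,b\}\mid x)\le Ke^{2-\beta}/2=1/(4N).
$$
Drawing each label conditionally on lying in its pair therefore changes the law of the data by at most $1/4$ in total variation.

The conditional log-odds are $z^*=\frac\sigma2(F(U_a^*-U_b^*))_i$, which do not depend on $O$. So the constraints, indices, signs, labels and recipients can all be drawn from the seed. The matrix $O_t$ enters only the features of link $t$, whose labels lie in $\Gamma_t$.

*(a)* Let $U$ be the part of $W$ corresponding to $U^*$. The residual of a constraint is
$$
r=F(U_a-U_b)-F(U_a^*-U_b^*).
$$
The log-odds $z$ of $W$ satisfy $z-z^*=\vartheta+\sigma r_i/2$, where $\vartheta$ does not depend on $\sigma$. For at least one sign, $|z-z^*|\ge|r_i|/2$.

We have $p_a^*+p_b^*\ge1/2$ and $|z^*|\le1/2$. The chain rule for relative entropy then gives $\mathrm{KL}(p^*\|p_W)\ge c\min\{(z-z^*)^2,1\}$. Summing over $i$ shows that every residual satisfies
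$$
\mathcal E(W)\ge\frac{c\min\{\|r\|^2,1\}}{K^2M}.
$$
With a small enough constant in (a), all residuals therefore have norm at most $\varrho=\alpha/(12\ell)$.

For $\Gamma_t=\{a,b\}$, put $w_t=\eta_t(U_a-U_b)^{(t)}$ and $w_{t-1}'=\eta_t'(U_a-U_b)^{(t-1)}$. The source and the links give
$$
\|w_0'-\alpha v_0\|\le\varrho,\qquad\|w_t-O_tw_{t-1}'\|\le\varrho.
$$
Both $w_t$ and $w_t'$ equal block $t$ of a row with $s_t=1$ minus block $t$ of a row with $s_t=0$. The ties thus give $\|w_t'-w_t\|\le2\varrho$. By induction, $\|w_\ell-\alpha v_\ell\|\le3\ell\varrho=\alpha/4$. Take $\widehat v=w_\ell/\alpha$. ∎

In the next two proofs, draw $O$ from Haar measure and run the given protocol on the data of Lemma 6(b). By part (a), its transcript determines $v_\ell$ within $1/4$ with probability at least $3/4-1/4=1/2$. By averaging, fix the seed and the protocol's randomness so that this remains true.

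*Proof of Theorem 2.* Assign to each client a pair that it misses, and group the clients by assigned pair. There are at most $g$ groups; add empty groups with arbitrary pairs to make exactly $g$.

List the replies round by round and group by group, obtaining $k=gT$ messages. Let $\Gamma_t$ be the pair of the group sending message $t$. Put $\ell=k+1$ and choose $\Gamma_\ell$ arbitrarily. Given the earlier messages, message $t$ does not depend on $O_t$, so Lemma 3 applies.

Take $D=\lfloor(M-K)/(k+2)\rfloor$. For small enough $c_K$, the condition $1\le T\le c_K\log M$ ensures $D\ge M/(12k)$ and $D\ge100\cdot2^k$. Taking $n=\lfloor(D/100)^{1/k}\rfloor$ gives
$$
L\ge cD^{1+1/k}\ge cM^{1+1/k}/k.\qquad∎
$$

*Proof of Theorem 3.* Let $\Gamma,\Gamma'$ be the separated pairs. Put $\ell=T+1$, and use $\Gamma$ for odd links and $\Gamma'$ for even links.

Alice simulates the clients missing both classes of $\Gamma'$. Every other client misses both classes of $\Gamma$ and is simulated by Bob. Both can simulate the server from the transcript. Lemma 5 with $D=\lfloor(M-K)/(T+2)\rfloor$ gives $L\ge c_KM^2/T^3$. ∎

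*Proof of Corollary 1.* For part 1, apply Theorem 1 with $\delta=1/4$ and $\tau=\lceil36^2K/\varepsilon^2\rceil$. Then $e^{6B/\sqrt\tau}\le N^{\varepsilon/2}$, and the other factors multiplying $N^{-1/2}$ are polylogarithmic.

For part 2, we have $\|W_\circ\|+1\le3\sqrt K\log N$ for large $N$. The family therefore contains $\mathcal P(W_\circ,1)$. A light protocol has $L\le mTM\log^AN$.

Suppose $T\le c'\log N/\log\log N$. Then $N^{-\varepsilon}\le c_K/(T^3M)$, and Theorem 2 requires
$$
c_K(\log N)^{\varepsilon/(2gc')}\le mT^2\log^AN.
$$
This fails for small enough $c'=c'(K,A,\varepsilon)$.

If the pattern is separated and $T\le N^{\varepsilon/10}$, then again $N^{-\varepsilon}\le c_K/(T^3M)$. Theorem 3 requires $c_KM\le mT^4\log^AN$, which also fails. ∎

### A.5 Pairwise Heads

*Proof of Proposition 1.* Fix a pair $\{a,b\}$. Replace every sample of another class by the feature $0$ with a uniform label in $\{a,b\}$. These samples contribute nothing to Algorithm 1, and the resulting binary model satisfies Assumption 1. Some client holds a share of at least $1/m$ of class $a$.

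Apply Theorem 1 with failure probability $\delta/K^2$ to each pair. It produces estimated log-odds $z_{ab}(x)=-z_{ba}(x)$ and bounds $\mathbb Er_{ab}$, where $r_{ab}$ is $p_a^*+p_b^*$ times the binary relative entropy at $x$.

Following Price et al. (1994), set $z_{aa}=0$, $\widetilde p_a=1/\sum_be^{z_{ba}}$ and $\widehat p=\widetilde p/\sum_a\widetilde p_a$. Writing $p=p^*(x)$, it suffices to prove
$$
\mathrm{KL}(p\|\widehat p)\le12\sum_{a<b}r_{ab}.\tag{6}
$$

The arithmetic–geometric mean inequality gives $\sum_a\widetilde p_a=\sum_{a,b}\widetilde p_a^2e^{z_{ba}}\ge(\sum_a\widetilde p_a)^2$. Hence $\widehat p\ge\widetilde p$.

Put $d_{ba}=z_{ba}-\log(p_b/p_a)$. Antisymmetry gives $\sum_{a,b}p_ap_bd_{ba}=0$, so
$$
\mathrm{KL}(p\|\widehat p)\le\sum_ap_a\log\sum_bp_be^{d_{ba}}=\sum_ap_a\min_t\sum_bp_b\,\chi(d_{ba}-t).
$$

Fix $a$ and abbreviate $d_b=d_{ba}$. Direct calculation gives
$$
r_{ab}=p_a\chi(-t_b)+p_b\chi(d_b-t_b),\qquad t_b=\log\frac{p_a+p_be^{d_b}}{p_a+p_b},
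$$
and $t_b$ lies between $0$ and $d_b$. Choose $t=\max_bt_b\ge t_a=0$. We claim that
$$
p_ap_b\chi(d_b-t)\le3r_{ab}+3p_bp_a\chi(-t).\tag{7}
$$

- If $d_b\ge t$, use $\chi(d_b-t)\le\chi(d_b-t_b)$.
- If $0\le d_b<t$, use $\chi(d_b-t)\le\chi(-t)$.
- If $d_b<0$, write $d_b-t=(d_b-t_b)+t_b-t$, a sum of three nonpositive terms. The function $\sqrt\chi$ is subadditive on $(-\infty,0]$, because $\chi(-s)/s^2=\int_0^1(1-u)e^{-us}\,du$ decreases in $s$. Now use Cauchy–Schwarz and $\chi(t_b)\le\chi(-t_b)$.

Since $p_a\chi(-t)\le\max_br_{ab}$, summing (7) over $b$ gives at most $6\sum_br_{ab}$. Summing over $a$ proves (6). ∎
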